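\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\renewcommand{\Pr}[1]{\mathbf{Pr}\left[#1\right]}

\title{A Short Analysis of Corrected Graph Convolutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Repeated graph convolution averages out the noise in node features, but eventually it erases the class information too. Wang, Baranwal and Fountoulakis (2024) proved that removing the principal eigenvector from the convolution matrix prevents this in the two-class contextual stochastic block model. Their bound on the classification error decays geometrically with the depth $k$ until it saturates, and so does the feature signal-to-noise ratio that suffices for exact classification. Their proofs use eigenvector perturbation, expansions of a $k$th power into $2^k$ products, and a high-moment count of walks. We replace these tools by three short inductions and prove both theorems. The argument also gives more. Exact classification needs no upper bound on the depth, the required graph signal does not grow with the depth, and the expected degree may be of order $\log n$ instead of $\log^3 n$.
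\end{abstract}

\section{Introduction}

In node classification, one predicts the label of each vertex of a graph from noisy features. Graph convolutional networks \citep{KW17} improve the features by averaging them over neighborhoods. After many rounds, however, the principal eigenvector of the convolution matrix dominates the result. This eigenvector reflects degrees rather than classes, and the resulting loss of accuracy is called oversmoothing \citep{OS20,WCWJ23}.

\citet{WBF24} analyzed convolutions from which this direction is subtracted. For a graph on $n$ vertices with adjacency matrix $A$, diagonal degree matrix $D$ and average degree $d=\one^\top A\one/n$, their corrected matrices are
\begin{equation}\label{eq:conv}
\hat A=D^{-1/2}AD^{-1/2}-\frac{D^{1/2}\one\one^\top D^{1/2}}{\one^\top D\one}
\qquad\text{and}\qquad
\tilde A=\frac1dA-\frac1n\one\one^\top .
\end{equation}
Their main result, for the two-class contextual stochastic block model (CSBM), has two parts. Their Theorem~4.1 bounds the number of misclassified vertices after $k$ rounds. Their Theorem~4.2 gives conditions under which there are none. The second part is much harder, because it needs control of every coordinate of a power of a random matrix applied to a vector. We give one short argument for both.

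\subsection{Our Contributions}

After rescaling, each matrix in \eqref{eq:conv} has the form $ss^\top+E$. Here $s$ is the unit vector that encodes the classes, and $E$ has small norm. The proof consists of three inductions, each of which examines a single matrix multiplication.
\begin{itemize}
\item \textbf{The noise contracts.} Take the length of the part of a vector orthogonal to $s$, and subtract a small multiple of the length of its part along $s$. Each round contracts this quantity. This replaces the eigendecomposition and the Weyl and Davis--Kahan bounds.
\item \textbf{The signal survives.} An explicit cone of vectors positively correlated with $s$ is mapped into itself. This replaces the expansion of $(ss^\top+E)^k$ into $2^k$ products.
\item \textbf{Every vertex lies in the cone.} Compare the powers of the graph noise with the powers obtained by deleting one vertex. The largest discrepancy obeys a one-term recursion. This replaces the moment computation, the enumeration of walks, and a second expansion that accounted for the random average degree.
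\end{itemize}
The first two inductions give partial classification, and all three give exact classification. The only outside inputs are Bernstein's inequality, Gaussian tail bounds, and the standard operator norm bound that the original proof also uses. We do not revisit the multi-class extension in \citet{WBF24}.

\section{Literature review}

We use the CSBM of \citet{DSMM18}. In this model, \citet{BFJ21} studied linear separability after one convolution, and our reduction to one-dimensional features comes from their work. \citet{WCWJ23} quantified oversmoothing for uncorrected convolutions. The theorems reproved here, the decomposition into a rank-one signal and noise, and the idea of bounding the entries of $E^js$ in this problem are all from \citet{WBF24}.

The closest later work is that of \citet{CLQH26}. They prove exact classification for $\hat A$ when $k=O(\log n)$ and $np\ge C\log^B n$ with $B>4$. They also bound the entries of $E^js$ through high moments, using an expansion of the degree normalization and a count of decorated walks. We know of no earlier proof of the exact classification theorem that avoids counting walks.

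Entrywise bounds for powers of a noise matrix applied to a fixed vector have a longer history. \citet{EKYY13} and \citet{EBW18} obtain them by moment methods, and \citet{MZ22} by grouping monomials and partitioning the vertices at random.

Our tools are borrowed as well. Deleting one row and column to gain independence is the leave-one-out method; see \citet{AFWZ20} for eigenvectors of block models and \citet{CCFM21} for a survey. \citet{ZB18} apply it along the iterates of a power method. We apply it to the noise matrix alone. The deleted coordinate is then exactly zero, so one quantity controls both the Euclidean discrepancy and the largest entry. Comparing the components along and orthogonal to a target is standard for the power method \citep{HP14}, and invariant cones are classical in Perron--Frobenius theory \citep{Bir57}. Our contribution is the choice of quantities for which these ideas close in one step.

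\section{Preliminaries and Model Description}

We write $\norm{\cdot}$ for the Euclidean and operator norms, $\norm{\cdot}_\infty$ for the largest absolute coordinate, and $e_u$ for a standard basis vector. The all-ones vector is $\one$, and $\Pi=\one\one^\top/n$. All constants are absolute, and $n$ is even and sufficiently large.

\subsection{Contextual Stochastic Block Model}

The vertices form two fixed classes $S$ and $T$ of size $n/2$. Edges appear independently, with probability $p$ inside a class and $q<p$ across classes. Loops may either be absent or appear independently with probability $p$; the proof covers both conventions. The rows of the feature matrix $X\in\mathbb R^{n\times m}$ are independent of each other and of the graph. They have law $\mathcal N(\mu,\sigma^2I_m)$ on $S$ and $\mathcal N(\nu,\sigma^2I_m)$ on $T$, where $\mu\ne\nu$ and $\sigma>0$. The strengths of the two signals are
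\[
\gamma=\frac{p-q}{p+q}\qquad\text{and}\qquad \kappa=\frac{\norm{\mu-\nu}}{\sigma}.
\]

We use the linear classifier of \citet{WBF24}. Put
\[
\bar X=X-\tfrac12\one(\mu+\nu)^\top,\qquad w=\frac{2(\mu-\nu)}{\sqrt n\,\norm{\mu-\nu}^2}.
\]
After $k$ rounds with $B\in\{\tilde A,\hat A\}$, vertex $u$ is assigned to $S$ if its score $(B^k\bar Xw)(u)$ is positive, and to $T$ if it is negative. A zero score counts as an error.

\section{Results and Interpretation}

Throughout, $C$ is an absolute constant, fixed in Section~\ref{sec:one}, and
\[
\eps=\frac{C}{\gamma\sqrt{np}}.
\]
We start with partial classification.

\begin{theorem}\label{thm:partial}
Suppose $np\ge\log n$ and $\gamma\ge C/\sqrt{np}$, and let $k\ge0$. With probability at least $1-\frac12\exp(-n\kappa^2/128)-O(n^{-3})$, the classifier makes at most
\[
n\eps^2+128\,\eps^{2k}\,\frac{n}{\kappa^2}
\]
errors after $k$ rounds with $\tilde A$. If $\gamma\ge C\sqrt{\log n/(np)}$, the same holds for $\hat A$, with $\eps\sqrt{\log n}$ in place of $\eps$.
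\end{theorem}

The first term, $n\eps^2=C^2/(\gamma^2p)$, is the saturation level set by the graph. The second comes from the feature noise. It saves a factor $\log n$ over Theorem~4.1 of \citet{WBF24}. Our second statement concerns exact classification.

\begin{theorem}\label{thm:exact}
Suppose $\gamma\ge C\sqrt{\log n/(np)}$, and let $k\ge0$. If
\[
\frac{\norm{\mu-\nu}}{\sigma}\ge C\max\left(\sqrt{\frac{\log n}{n}},\ \Big(\frac{C}{\gamma\sqrt{np}}\Big)^k\sqrt{\log n}\right),
\]
then with probability $1-O(n^{-3})$ the classifier makes no errors after $k$ rounds with $\tilde A$. In particular, the convolved data are linearly separable.
\end{theorem}

Theorem~4.2 of \citet{WBF24} has the same condition on the features. It assumes $\gamma\ge\Omega(k\sqrt{\log n/(np)})$, $np\ge\log^3n$ and $k=O(\log n)$, so for $k\ge1$ it is a special case of Theorem~\ref{thm:exact}. For $k=0$ the graph plays no role, and the Gaussian tail bound with a union bound suffices.

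\subsection{Discussion on our Assumptions}

We read the original statements as their proofs do. The constants in the hypotheses are sufficiently large, and the features are centered before they are convolved. Centering has no effect when $\mu+\nu=0$, which is the convention of \citet{CLQH26}.

The failure probability printed in the original Theorem~4.1 has no term like our $O(n^{-3})$, although its proof discards events of probability $n^{-\Omega(1)}$. Some term independent of $\sigma$ is necessary. To see this, fix $p=1/2$, $q=1/4$, $k=1$ and a large $n$ divisible by $4$, and let $\sigma\to0$. Without such a term, the theorem would promise $O(1)$ errors with probability tending to $1$. But with a fixed positive probability, the graph is complete bipartite with half of each class on each side. Vertices on the same side then have identical convolved features, which forces at least $n/2$ errors.

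\section{One-Dimensional CSBM}\label{sec:one}

Let $s(u)=1/\sqrt n$ on $S$ and $s(u)=-1/\sqrt n$ on $T$. The scores are the entries of $B^kx$, where, by the definitions of $\bar X$ and $w$,
\begin{equation}\label{eq:x}
x:=\bar Xw=s+g,\qquad g\sim\mathcal N(0,\tau^2I_n),\qquad \tau=\frac{2}{\kappa\sqrt n}.
\end{equation}
Put $\bar d=n(p+q)/2$ and $\lambda=\gamma\bar d$. The matrix $P=\bar d\,\Pi+\lambda ss^\top$ has entries $p$ inside classes and $q$ across them, so $\E A$ is either $P$ or $P-pI$. With $R=A-P$, we have
\begin{equation}\label{eq:W}
d\tilde A=\lambda ss^\top+W,\qquad W:=R+(\bar d-d)\Pi .
\end{equation}
We need the following routine estimates. Proofs for this section are in Appendix~\ref{app:one}.

\begin{proposition}\label{prop:conc}
There is an absolute constant $K\ge20$ with the following property. Suppose $np\ge\log n$, and put $\theta=K\sqrt{np\log n}$. With probability $1-O(n^{-3})$:
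\begin{enumerate}
\item $\norm R$ and $\norm W$ are at most $K\sqrt{np}$, and hence at most $\theta$;
\item $|d-\bar d|\le\theta/\sqrt n$ and $d\ge\bar d/2$;
\item if $\theta<\lambda/2$, then all degrees are positive and $\lVert d\hat A-\lambda ss^\top\rVert\le7\theta$.
\end{enumerate}
\end{proposition}

We fix $C=112K$. Since $\lambda\ge\gamma np/2$, this gives
\begin{equation}\label{eq:scale}
\frac{K\sqrt{np}}{\lambda}\le\frac\eps8
\qquad\text{and}\qquad
\frac{7\theta}{\lambda}\le\frac{\eps\sqrt{\log n}}8 .
\end{equation}
Thus $d\tilde A/\lambda$ and $d\hat A/\lambda$ are close to $ss^\top$. The positive factor $d/\lambda$ does not affect the classifier.

The next lemma holds all the linear algebra that we need about powers of such matrices. Write $y^\perp=y-(s^\top y)s$. Given a matrix $E$, call a vector $y$ \emph{aligned} if
\[
s^\top y>0\qquad\text{and}\qquad |s^\top E^jy|\le4^{-j}\,s^\top y\quad\text{for all }j\ge1 .
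\]
The aligned vectors form the cone mentioned in the introduction.

\begin{lemma}\label{lem:power}
Let $M=ss^\top+E$ be a fixed symmetric matrix with $\norm E\le\delta\le1/8$, and let $k\ge0$.
\begin{enumerate}
\item Every vector $y$ satisfies
\[
\lVert(M^ky)^\perp\rVert\le2\delta\,|s^\top M^ky|+(2\delta)^k\lVert y^\perp\rVert .
\]
\item Let $y$ be aligned, with $s^\top y=1$, and put $r=2+(4\delta)^k\lVert y^\perp\rVert$. Then the random vector $x$ in \eqref{eq:x} satisfies
\[
\Pr{y^\top M^kx\le2^{-k-1}}\le\frac12\exp\Big(-\frac{n\kappa^2}{32r^2}\Big).
\]
\end{enumerate}
\end{lemma}

\section{Partial Classification}\label{sec:partial}

The vector $s$ is itself aligned. Part 2 of Lemma~\ref{lem:power} therefore bounds the component of $M^kx$ along $s$ from below, while part 1 bounds the remaining component from above. Dividing one bound by the other gives the following.

\begin{proposition}\label{prop:partial}
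Let $M$, $\delta$ and $k$ be as in Lemma~\ref{lem:power}. With probability at least $1-\frac12\exp(-n\kappa^2/128)-e^{-n/2}$, we have $s^\top M^kx>0$ and
\[
\norm{\frac{M^kx}{s^\top M^kx}-s}\le2\delta+\frac{8(4\delta)^k}{\kappa}.
\]
\end{proposition}

A coordinate with the wrong sign adds at least $1/n$ to the square of the left side, and Theorem~\ref{thm:partial} follows. The details are in Appendix~\ref{app:partial}.

\section{Exact Classification}\label{sec:exact}

To classify a single vertex $u$, we use part 2 of Lemma~\ref{lem:power} again, now with $y=e_u/s(u)$. This vector is aligned when the $u$th entries of the vectors $E^js$ decay geometrically from the initial size $1/\sqrt n$. So the only additional fact that we need is the following.

\begin{proposition}\label{prop:entry}
Suppose $np\ge\log n$. With probability $1-O(n^{-3})$,
\[
\lVert W^js\rVert_\infty\le\frac{(7\theta)^j}{\sqrt n}\qquad\text{for all }j\ge1 .
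\]
\end{proposition}

This is the main technical lemma of \citet{WBF24}, who prove it for $np\ge\log^3n$ and $j=O(\log n)$ by counting walks. We instead let $R_u$ be the matrix $R$ with row and column $u$ set to zero, and track
\[
b_j=\max_u\lVert W^js-R_u^js\rVert .
\]
For $j\ge1$ the vector $R_u^js$ vanishes at $u$, so $b_j$ bounds every entry of $W^js$. The vector $R_u^js$ is also independent of the edges at $u$, so Bernstein's inequality applies, and it gives $b_{j+1}\le7\theta b_j$. Appendix~\ref{app:exact} has the full proofs of this proposition and of Theorem~\ref{thm:exact}.

\section{Conclusion and Future Work}

Partial and exact classification follow from the same estimate, tested against the class vector in one case and against a coordinate vector in the other. The restrictions $np\ge\log^3n$ and $k=O(\log n)$, and the factor $k$ in the required graph signal, came from the walk count and the product expansion. They disappear along with those steps. We have not optimized constants. It would be natural to apply the same recursion to exact classification with $\hat A$, the setting of \citet{CLQH26}, and to models with more than two classes.

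\begin{thebibliography}{99}

\bibitem[Abbe et~al.(2020)]{AFWZ20}
E.~Abbe, J.~Fan, K.~Wang and Y.~Zhong.
Entrywise eigenvector analysis of random matrices with low expected rank.
\emph{Annals of Statistics}, 48(3), 2020.

\bibitem[Bandeira and van Handel(2016)]{BvH16}
A.~S. Bandeira and R.~van Handel.
Sharp nonasymptotic bounds on the norm of random matrices with independent entries.
\emph{Annals of Probability}, 44(4), 2016.

\bibitem[Baranwal et~al.(2021)]{BFJ21}
A.~Baranwal, K.~Fountoulakis and A.~Jagannath.
Graph convolution for semi-supervised classification: improved linear separability and out-of-distribution generalization.
\emph{ICML}, 2021.

\bibitem[Birkhoff(1957)]{Bir57}
G.~Birkhoff.
Extensions of Jentzsch's theorem.
\emph{Transactions of the American Mathematical Society}, 85, 1957.

\bibitem[Chen et~al.(2026)]{CLQH26}
Q.~Chen, W.~Li, M.~Qin and J.~Hou.
A spectral theory of normalized corrected GNN propagation.
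arXiv:2606.23572, 2026.

\bibitem[Chen et~al.(2021)]{CCFM21}
Y.~Chen, Y.~Chi, J.~Fan and C.~Ma.
Spectral methods for data science: a statistical perspective.
\emph{Foundations and Trends in Machine Learning}, 14(5), 2021.

\bibitem[Deshpande et~al.(2018)]{DSMM18}
Y.~Deshpande, S.~Sen, A.~Montanari and E.~Mossel.
Contextual stochastic block models.
\emph{NeurIPS}, 2018.

\bibitem[Eldridge et~al.(2018)]{EBW18}
J.~Eldridge, M.~Belkin and Y.~Wang.
Unperturbed: spectral analysis beyond Davis--Kahan.
\emph{Algorithmic Learning Theory}, 2018.

\bibitem[Erd\H{o}s et~al.(2013)]{EKYY13}
L.~Erd\H{o}s, A.~Knowles, H.-T. Yau and J.~Yin.
Spectral statistics of Erd\H{o}s--R\'enyi graphs I: local semicircle law.
\emph{Annals of Probability}, 41(3B), 2013.

\bibitem[Hardt and Price(2014)]{HP14}
M.~Hardt and E.~Price.
The noisy power method: a meta algorithm with applications.
\emph{NeurIPS}, 2014.

\bibitem[Kipf and Welling(2017)]{KW17}
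T.~N. Kipf and M.~Welling.
Semi-supervised classification with graph convolutional networks.
\emph{ICLR}, 2017.

\bibitem[Mukherjee and Zhang(2022)]{MZ22}
C.~S. Mukherjee and J.~Zhang.
Detecting hidden communities by power iterations with connections to vanilla spectral algorithms.
arXiv:2211.03939, 2022.

\bibitem[Oono and Suzuki(2020)]{OS20}
K.~Oono and T.~Suzuki.
Graph neural networks exponentially lose expressive power for node classification.
\emph{ICLR}, 2020.

\bibitem[Vershynin(2018)]{Ver18}
R.~Vershynin.
\emph{High-Dimensional Probability}.
Cambridge University Press, 2018.

\bibitem[Wang et~al.(2024)]{WBF24}
R.~Wang, A.~Baranwal and K.~Fountoulakis.
Analysis of corrected graph convolutions.
\emph{NeurIPS}, 2024. arXiv:2405.13987.

\bibitem[Wu et~al.(2023)]{WCWJ23}
X.~Wu, Z.~Chen, W.~Wang and A.~Jadbabaie.
A non-asymptotic analysis of oversmoothing in graph neural networks.
\emph{ICLR}, 2023.

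\bibitem[Zhong and Boumal(2018)]{ZB18}
Y.~Zhong and N.~Boumal.
Near-optimal bounds for phase synchronization.
\emph{SIAM Journal on Optimization}, 28(2), 2018.

\end{thebibliography}

\appendix

\section{Probability Background}

\paragraph{Bernstein's inequality.}
Let $\xi_i$ be independent centered variables with $|\xi_i|\le1$ and total variance at most $V$. Then $\Pr{|\sum_i\xi_i|>t}\le2\exp(-t^2/(2V+2t/3))$ for $t\ge0$ \citep[Theorem~2.8.4]{Ver18}. In particular,
\begin{equation}\label{eq:bern}
\Pr{\Big|\sum_i\xi_i\Big|>6\sqrt{V\log n}}\le2n^{-6}\qquad\text{whenever }V\ge\log n .
\end{equation}

\paragraph{Operator norm.}
Let $Y$ be a symmetric $n\times n$ matrix whose entries on and above the diagonal are independent, centered, at most $1$ in absolute value, and of variance at most $p$. By \citet[Corollary~3.12 and Remark~3.13]{BvH16}, there is an absolute constant $c>0$ such that
\begin{equation}\label{eq:norm}
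\Pr{\norm Y>5\sqrt{np}+t}\le ne^{-ct^2}\qquad\text{for all }t\ge0 .
\end{equation}

\paragraph{Gaussian tails.}
A standard Gaussian $Z$ satisfies $\Pr{Z\le-t}\le\frac12e^{-t^2/2}$ for $t\ge0$. A vector $g\sim\mathcal N(0,\tau^2I_n)$ satisfies $\Pr{\norm g>2\tau\sqrt n}\le e^{-n/2}$.

\section{Proofs in Section~\ref{sec:one}}\label{app:one}

\begin{proof}[Proof of Proposition~\ref{prop:conc}]
(1) Apply \eqref{eq:norm} to $A-\E A$ with $t=2\sqrt{(\log n)/c}$. Since $\norm{\E A-P}\le p$, we get $\norm R=O(\sqrt{np})$ with probability at least $1-n^{-3}$. Also $|d-\bar d|=|\one^\top R\one|/n\le\norm R$, so $\norm W\le2\norm R$.

(2) Apply \eqref{eq:bern} to $nd/2$ with $V=n^2p$, and to each degree $d_u$ with $V=np$. The means of $d$ and $d_u$ are within $p$ of $\bar d$. So with probability $1-O(n^{-5})$,
\[
|d-\bar d|\le13\sqrt{p\log n}\le\theta/\sqrt n
\qquad\text{and}\qquad
\max_u|d_u-d|\le20\sqrt{np\log n}\le\theta .
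\]
For large $n$ we have $\theta/\sqrt n\le Knp/\sqrt n\le\bar d/2$, so $d\ge\bar d/2$.

(3) Here $\theta<\lambda/2\le d$, so all degrees are positive. Put $Q=(D/d)^{1/2}$ and $H=D^{-1/2}AD^{-1/2}+\Pi$. Then $\norm{I-Q}\le\theta/d<1$. Also $\norm H\le2$, because the symmetric matrix $D^{-1/2}AD^{-1/2}$ is similar to the stochastic matrix $D^{-1}A$. By \eqref{eq:conv},
\[
\hat A-\tilde A=H-QHQ=(I-Q)H+QH(I-Q).
\]
Hence $\lVert d\hat A-d\tilde A\rVert\le6\theta$. Combine this with \eqref{eq:W} and $\norm W\le\theta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:power}]
Both parts start from $My=(s^\top y)s+Ey$.

(1) Put $a=|s^\top y|$, $b=\lVert y^\perp\rVert$ and $f(y)=b-2\delta a$. Since $\norm{Ey}\le\delta(a+b)$,
\begin{align*}
f(My)&\le\delta(a+b)-2\delta\big(a-\delta(a+b)\big)\\
&=\delta(1+2\delta)\,b-\delta(1-2\delta)\,a\ \le\ 2\delta f(y),
\end{align*}
where we used $1+2\delta\le2$ and $1-2\delta\ge4\delta$. By induction, $f(M^ky)\le(2\delta)^kf(y)\le(2\delta)^kb$, which is the claim.

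(2) For any aligned $y$, we have $s^\top My=s^\top y+s^\top Ey\ge\frac34s^\top y$. For $j\ge1$ we then have
\begin{align*}
|s^\top E^jMy|&\le|s^\top E^js|\,s^\top y+|s^\top E^{j+1}y|\\
&\le(8^{-j}+4^{-j-1})\,s^\top y\ \le\ \tfrac34\,4^{-j}s^\top y\ \le\ 4^{-j}s^\top My .
\end{align*}
So $My$ is aligned too. If $s^\top y=1$, induction gives $a_k:=s^\top M^ky\ge(3/4)^k\ge2^{-k}$. Part 1 now yields
\[
\lVert M^ky\rVert\le2a_k+(2\delta)^k\lVert y^\perp\rVert\le ra_k .
\]
Therefore $y^\top M^kx=(M^ky)^\top(s+g)$ is Gaussian with mean $a_k$ and standard deviation at most $\tau ra_k$. It exceeds $a_k/2\ge2^{-k-1}$ except with probability at most $\frac12\exp(-1/(8\tau^2r^2))$. Substitute $\tau^2=4/(n\kappa^2)$.
\end{proof}

\section{Proofs in Section~\ref{sec:partial}}\label{app:partial}

\begin{proof}[Proof of Proposition~\ref{prop:partial}]
The vector $s$ is aligned because $|s^\top E^js|\le8^{-j}$. Apply part 2 of Lemma~\ref{lem:power} to $y=s$, for which $r=2$, and apply the Gaussian norm bound to $g$. With the stated probability, we get $s^\top M^kx>2^{-k-1}$ and $\lVert x^\perp\rVert\le\norm g\le4/\kappa$. Part 1 with $y=x$ then gives
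\[
\norm{\frac{M^kx}{s^\top M^kx}-s}
=\frac{\lVert(M^kx)^\perp\rVert}{s^\top M^kx}
\le2\delta+2^{k+1}(2\delta)^k\,\frac4\kappa .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:partial}]
Condition on a graph that satisfies Proposition~\ref{prop:conc}. This does not change the law of $x$. By \eqref{eq:W} and \eqref{eq:scale}, Proposition~\ref{prop:partial} applies to $M=d\tilde A/\lambda$ with $\delta=\eps/8\le1/8$. At a misclassified vertex, $M^kx/(s^\top M^kx)$ differs from $s$ by at least $1/\sqrt n$. The number of errors is therefore at most
\[
n\Big(2\delta+\frac{8(4\delta)^k}{\kappa}\Big)^2\le n(8\delta)^2+128\,(8\delta)^{2k}\frac n{\kappa^2}.
\]
If $\eps\sqrt{\log n}\le1$, then $\theta<\lambda/2$ by \eqref{eq:scale}. By part 3 of Proposition~\ref{prop:conc}, the same argument applies to $M=d\hat A/\lambda$ with $\delta=\eps\sqrt{\log n}/8$.
\end{proof}

\section{Proofs in Section~\ref{sec:exact}}\label{app:exact}

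\subsection{Proof of Main Result}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
The hypothesis on $\gamma$ says that $\eps\sqrt{\log n}\le1$. Since $\gamma\le1$, it also gives $np\ge\log n$. Condition on a graph that satisfies Propositions~\ref{prop:conc} and~\ref{prop:entry}. By \eqref{eq:W} and \eqref{eq:scale}, Lemma~\ref{lem:power} applies with $M=d\tilde A/\lambda$, $E=W/\lambda$ and $\delta=\eps/8$.

Fix a vertex $u$ and put $y=e_u/s(u)$. Then $s^\top y=1$ and $\lVert y^\perp\rVert\le\sqrt n$. The vector $y$ is aligned, because for all $j\ge1$,
\[
|s^\top E^jy|=\sqrt n\,|(E^js)(u)|\le(7\theta/\lambda)^j\le8^{-j}.
\]
The hypothesis on the features gives
\[
r\le2+\eps^k\sqrt n\le\frac{3\kappa\sqrt n}{C\sqrt{\log n}} .
\]
Vertex $u$ is misclassified exactly when $y^\top M^kx\le0$. By part 2 of the lemma, this has probability at most $\exp(-C^2\log n/288)\le n^{-4}$. A union bound over $u$ finishes the proof.
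\end{proof}

\subsection{Message Passing Error Bound}

\begin{proof}[Proof of Proposition~\ref{prop:entry}]
Recall that $R_u$ is $R$ with row and column $u$ set to zero. The vector $y=R_u^js$ is independent of the entries $R_{uv}$ with $v\ne u$. These entries are independent, centered, at most $1$ in absolute value, and of variance at most $p$. Condition on $y$ and apply \eqref{eq:bern} with $V=np$. After a union bound, with probability at least $1-2n^{-4}$,
\[
\Big|\sum_{v\ne u}R_{uv}\,y(v)\Big|\le\theta\norm y_\infty
\qquad\text{for all $u$ and all $y=R_u^js$ with $0\le j<n$.}
\]
Assume this event and that of Proposition~\ref{prop:conc}. The rest of the proof is deterministic. For each such $u$ and $y$,
\[
(W-R_u)y=\Big(\sum_{v\ne u}R_{uv}\,y(v)\Big)e_u+y(u)\,Re_u+(\bar d-d)\Pi y .
\]
Each of the three terms has Euclidean norm at most $\theta\norm y_\infty$. For the second, use $\norm R\le\theta$. For the third, use $|\bar d-d|\le\theta/\sqrt n$ and $\norm{\Pi y}\le\sqrt n\norm y_\infty$. Thus
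\begin{equation}\label{eq:delete}
\norm{(W-R_u)y}\le3\theta\norm y_\infty .
\end{equation}

Let $b_j=\max_u\lVert W^js-R_u^js\rVert$. Taking $y=s$ in \eqref{eq:delete} gives $b_1\le3\theta/\sqrt n$. For $j\ge1$ and every $u$, the $u$th entry of $R_u^js$ is zero, so $|(W^js)(u)|\le b_j$. Consequently
\[
\lVert W^js\rVert_\infty\le b_j
\qquad\text{and}\qquad
\lVert R_u^js\rVert_\infty\le\lVert W^js\rVert_\infty+b_j\le2b_j .
\]
Now use the identity
\[
W^{j+1}s-R_u^{j+1}s=W\,(W^js-R_u^js)+(W-R_u)\,R_u^js .
\]
Together with $\norm W\le\theta$ and \eqref{eq:delete}, it gives
\[
b_{j+1}\le\theta b_j+3\theta\cdot2b_j=7\theta b_j\qquad\text{for }1\le j<n .
\]
This proves the claim for $j\le n$. For $j>n$ we have $7^j\ge\sqrt n$, so the bound $\lVert W^js\rVert_\infty\le\norm W^j\le\theta^j$ already suffices.
\end{proof}

\end{document}
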